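# Worst-case optimal extended relaxations for the A-odd cycle inequalities of quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The A-odd cycle inequalities strengthen the linear relaxation of a nonconvex quadratic program with box constraints. If the sparsity graph has $n$ vertices and $m$ edges, they can be enforced with $O(nm)$ inequalities. For treewidth at most $\tau$, where $\tau\le n\le m\le n\tau$, we give an extended formulation with $O(m\tau\log(2+\min\{n/\tau,\,n\tau/m\}))$ inequalities. Throughout this range, we prove that this size is optimal in the worst case up to an absolute constant. The lower bound holds for every linear extended relaxation of the Boolean Quadric Polytope that implies the box, McCormick, and A-odd cycle inequalities. In particular, without a restriction on the treewidth, the worst-case size is $\Theta(nm)$ for all $n\le m\le n^2$. This order is also necessary for almost all regular graphs whose degree lies between a large constant and $n/2$.

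**Keywords** Nonconvex quadratic programming · Boolean Quadric Polytope · Extended formulation · Treewidth · Lower bound

## 1 Introduction

The nonconvex quadratic program with box constraints,

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad \mathbf 0\le x\le\mathbf 1, \tag{BoxQP}$$

is commonly linearized with one variable $X_{ij}$ for each product $x_ix_j$ in the objective. The pairs $i\ne j$ with $Q_{ij}\neq0$ form a graph $G$ with $n$ vertices and $m$ edges. Bonami et al. [3] show that the A-odd cycle inequalities of $G$, which go back to Padberg [17], are very effective cuts for this linearization. Together with the McCormick inequalities, they describe the Chvátal–Gomory closure of the standard relaxation of the Boolean Quadric Polytope.

Boros et al. [4] enforce all of these cuts with $O(n^3)$ triangle inequalities. De Vries and Perscheid [8, Theorem 3.6] use $4n^2$ additional variables and $16mn+n$ inequalities. Formulations of size $O(nm)$ for the corresponding relaxation of the cut polytope are due to Lancia and Serafini [12] and Nguyen et al. [15]. If $G$ has treewidth $\tau$, the triangles of a chordal completion give size $O(n\tau^2)$.

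We improve these bounds and determine the optimal worst-case size. For $\tau\le n\le m\le n\tau$, it is

$$\Theta(m\tau L),\qquad\text{where}\quad L:=\log_2\Big(2+\min\Big\{\frac n\tau,\frac{n\tau}m\Big\}\Big). \tag{1}$$

The formulation is given in Theorem 3.1. Its size is $o(nm)$ whenever $\tau=o(n)$, it is $o(n\tau^2)$ whenever $m=o(n\tau)$, and its order never exceeds either bound. The matching lower bound, Theorem 4.1, is the main part of the paper. It allows arbitrary additional variables and equations, and it also covers relaxations that are stronger than the A-odd cycle inequalities. For $\tau=n$ it shows that the order $nm$ cannot be reduced at any density, not even by a slowly growing factor. Theorem 4.2 proves the same for every sufficiently good regular expander.

We are not aware of earlier lower bounds of this order for these relaxations. Lincoln et al. [13] give conditional lower bounds of order close to $nm$ on the running time of shortest cycle algorithms. Pelleriti and Pokutta [18] prove a lower bound beyond the dimension for another polytope with an $O(nm)$ formulation, the spanning tree polytope. Our bounds are unconditional and use neither result.

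## 2 Previous work and notation

We mostly keep the notation of [8]. For a simple graph $G=(N,E)$, let

$$\mathrm{BQP}(G):=\operatorname{conv}\{(x,X)\mid x\in\{0,1\}^N,\ X_{ij}=x_ix_j\ \ \forall\, ij\in E\},$$

and define the weights

$$w^A_{ij}:=2X_{ij}-x_i-x_j+1,\qquad w^B_{ij}:=1-w^A_{ij}.$$

A walk whose steps are labelled $A$ or $B$ is *A-odd* or *A-even* according to the parity of the number of labels $A$. Its weight is the sum of the corresponding $w^A_{ij}$ and $w^B_{ij}$. The *A-odd cycle inequalities* state that

$$\sum_{ij\in E^A}w^A_{ij}+\sum_{ij\in E^B}w^B_{ij}\ge1 \tag{2}$$

for every cycle $E^A\,\dot\cup\,E^B$ with $|E^A|$ odd. For a cycle of length three, these are the four *triangle inequalities*. Let $\mathrm{OC}(G)$ be the polytope defined by (2), the box constraints, and the McCormick inequalities $\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}$ for $ij\in E$.

**Definition 2.1** An *extended relaxation* for $G$ is a linear system in $(x,X)$ and additional variables whose projection onto $(x,X)$ contains $\mathrm{BQP}(G)$ and is contained in $\mathrm{OC}(G)$. It is an *extended formulation* if the projection equals $\mathrm{OC}(G)$. Its *size* is the number of inequalities. We write $R(G)$ for the minimum size of an extended relaxation.

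Variables that represent the squares $x_i^2$ in a linear relaxation of the BoxQP count as additional variables.

We use two standard facts on tree decompositions. A graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose deletion leaves components with at most half of the vertices each. Moreover, turning all bags of a tree decomposition into cliques gives a chordal graph in which every clique lies in a bag.

Let $\mu$ be the uniform probability measure on $\{0,1\}^N$. For a function $f$ on this cube, put $\chi_S(x):=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S):=\mathbb E_\mu[f\chi_S]$. If $f$ is the indicator function of a set $Y$ and $0<\beta<1$, then the hypercontractive inequality [16, Chapter 9] gives

$$\sum_{S\subseteq N}\beta^{|S|}\hat f(S)^2\le\mu(Y)^{2/(1+\beta)}. \tag{3}$$

For a $\Delta$-regular graph $H$ on $t$ vertices, let $M$ be the adjacency matrix divided by $\Delta$. Let $\lambda(H)$ be the largest absolute value of an eigenvalue of $M$ on $\mathbf 1^\perp$. The following theorem combines results of Cook et al. [7, Theorem 1.1] and Tikhomirov and Youssef [19, Theorem A].

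**Theorem 2.2** *There is an absolute constant $c_0$ with the following property. If $t$ is sufficiently large, $3\le\Delta\le t/2$, and $t\Delta$ is even, then a uniformly random simple $\Delta$-regular graph $H$ on $t$ vertices satisfies $\lambda(H)\le c_0/\sqrt\Delta$ with probability at least $1-1/t$.*

All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

## 3 Triangulation and extended formulation

Our formulation is a subsystem of the triangle inequalities. It combines two known devices. One is recursive separation, which Iwata et al. [11] use for shortest cycles and Aprile et al. [1] use for spanning tree polytopes. The other is chordal completion, which Bryant and Velev [5] use for transitivity constraints.

**Theorem 3.1** *Let $1\le\tau\le n\le m\le n\tau$ be integers and let $L$ be as in (1). If $G$ has at most $n$ vertices, at most $m$ edges, and treewidth at most $\tau$, then $\mathrm{OC}(G)$ has an extended formulation with $O(m\tau L)$ inequalities and $O(n\tau L)$ variables. It can be constructed in polynomial time from a tree decomposition of width at most $\tau$.*

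The proof needs a definition and two lemmas.

**Definition 3.2** Let $\mathcal T$ be a set of three-element subsets of $N$. View a cycle as a convex polygon. We say that $\mathcal T$ *triangulates* the cycle if noncrossing diagonals divide the polygon into triangles from $\mathcal T$. The *fan* of a vertex $r$ over an edge set $E'$ consists of the triples $\{r,i,j\}$ with $ij\in E'$ and $r\notin\{i,j\}$.

The fan of $r$ over $E'$ triangulates every cycle in $E'$ through $r$. The next lemma is a form of Barahona's projection argument [2].

**Lemma 3.3** *Suppose that $\mathcal T$ triangulates every cycle of $G$. Introduce a variable $X_{ij}$ for each pair $ij\notin E$ that lies in a member of $\mathcal T$. Then the box constraints, the McCormick inequalities for $E$, and the triangle inequalities for $\mathcal T$ form an extended formulation of $\mathrm{OC}(G)$.*

*Proof* A diagonal $uv$ splits an A-odd cycle into an A-odd and an A-even path. Close the first with $uv$ labelled $B$ and the second with $uv$ labelled $A$. Since $w^A_{uv}+w^B_{uv}=1$, the inequalities of the two new cycles add up to that of the original one. By induction, the system implies (2).

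Conversely, take a point of $\mathrm{OC}(G)$. All weights lie in $[0,1]$. Every A-odd closed walk has weight at least 1, because it decomposes into cycles and edges traversed back and forth, and one of these parts is A-odd. For a nonedge $uv$, choose $X_{uv}$ such that $w^B_{uv}$ is the minimum of 1 and the weights of all A-even $u$–$v$-walks. Then every A-even $u$–$v$-path has weight at least $1-w^A_{uv}$, and every A-odd one has weight at least $1-w^B_{uv}$. Hence (2) holds in $G+uv$, and all weights remain in $[0,1]$. Repeating this step, we obtain a point that satisfies all triangle inequalities of the complete graph. □

**Lemma 3.4** *Let $G$ be as in Theorem 3.1, and suppose that each component has at most $s$ vertices, where $s\ge\tau$. Then all cycles of $G$ are triangulated by a set of $O(m\tau\log(2s/\tau))$ triples, which contain $O(n\tau\log(2s/\tau))$ nonedges.*

*Proof* We proceed in rounds. In each component, choose a balanced separator with at most $\tau+1$ vertices, add their fans over the edges of that component, and delete them. After $\lceil\log_2(s/\tau)\rceil$ rounds, all components have at most $\tau$ vertices. In a last round, we choose all remaining vertices. A cycle is triangulated in the first round that deletes one of its vertices. Each round adds at most $(\tau+1)m$ triples and $(\tau+1)n$ nonedges. □

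*Proof of Theorem 3.1* If $m\le\tau^2$, apply Lemmas 3.3 and 3.4 with $s=n$. Otherwise, put $s:=n\tau^2/m$, so that $\tau\le s<n$.

Root a tree decomposition with bags $N_y$, and assign each vertex to the highest node whose bag contains it. Going from the leaves upwards, mark a node if more than $s$ vertices are assigned to it and to the unmarked descendants that it reaches through unmarked nodes. This marks at most $n/s$ nodes. As in the construction of protrusion decompositions [9], also mark the root and all lowest common ancestors of marked nodes. Now at most $2n/s+1\le3m/\tau^2$ nodes are marked. Each component of the forest of unmarked nodes has at most $s$ assigned vertices. It is adjacent to one marked node above it and to at most one below it.

Let $S$ be the union of the marked bags. For a marked node $y$ with nearest marked proper ancestor $y'$, put $N^*_y:=N_y\cup N_{y'}$. For the root, put $N^*_y:=N_y$. Let $G^*$ be the union of the cliques on the sets $N^*_y$. These sets form a tree decomposition of $G^*$ on the tree with edges $yy'$. Thus $G^*$ is chordal, with $O(m\tau)$ triangles and $O(m)$ edges.

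The vertices of $S$ that occur in the bags of one unmarked component all lie in a common set $N^*_y$. Consequently, $G[S]\subseteq G^*$. Furthermore, each component $U$ of $G-S$ has at most $s$ vertices, and its neighborhood is a clique of $G^*$ with at most $2\tau+2$ vertices.

Let $\mathcal T$ consist of

- the triangles of $G^*$,
- the triples of Lemma 3.4 for $G-S$, and
- for each component $U$ of $G-S$, the fans of all neighbors of $U$ over the edges with an end in $U$.

These are $O(m\tau L)$ triples, and they contain $O(n\tau L)$ pairs.

A cycle that avoids $S$ is triangulated by Lemma 3.4. A cycle with exactly one vertex in $S$ is triangulated by a fan. Cut any other cycle at its vertices in $S$. Each resulting path is an edge of $G[S]$ or has its interior in one component of $G-S$. In the latter case, the fan of one of its ends triangulates the polygon formed by the path and the chord between its ends. If the cycle has two vertices in $S$, we are done. Otherwise, what remains is a cycle of the chordal graph $G^*$, and repeated splitting along chords triangulates it. Lemma 3.3 completes the proof. All steps take polynomial time. □

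**Remark 3.5** Without any tree decomposition, we can delete the vertices in random order and add the fan of each over the remaining edges. A vertex precedes both ends of an edge not containing it with probability $1/3$. Hence some order needs at most $\frac43m(n-2)$ triangle inequalities, compared with the $16mn+n$ inequalities in [8].

## 4 Lower bounds and ring covers

**Theorem 4.1** *For all integers $1\le\tau\le n\le m\le n\tau$, there is a graph $G$ with at most $n$ vertices, at most $m$ edges, and treewidth at most $\tau$ such that $R(G)=\Omega(m\tau L)$.*

**Theorem 4.2** *There is a constant $\Delta_0$ such that every $\Delta$-regular graph $G$ with $n$ vertices, $m$ edges, $\Delta\ge\Delta_0$, and $\lambda(G)\le\Delta^{-1/4}$ satisfies $R(G)=\Theta(nm)$. For $\Delta_0\le\Delta\le n/2$ with $n\Delta$ even, this holds for a uniformly random $\Delta$-regular graph with probability at least $1-1/n$.*

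Both theorems are proved at the end of Sect. 5. In this section, we reduce them to a covering problem on $G$. The constant $C\ge1$ in the following definition is the absolute constant of Lemma 4.5.

**Definition 4.3** A *ring* consists of three disjoint vertex sets $P_1,P_2,P_3$ that induce connected subgraphs and are pairwise joined by an edge. A pair $(J,k)$, with $J\subseteq N$ and $k$ a positive integer, *catches* the ring if $J$ meets each $P_i$ and $|J\cap(P_1\cup P_2\cup P_3)|\ge k$. The *cost* of the pair is $|J|^6C^{-k}$. Let $\kappa(G)$ be the minimum total cost of a family of pairs that catches every ring of $G$.

Restricting the sets $J$ to the parts of a disjoint union shows that

$$\kappa(G'\,\dot\cup\,G'')\ge\kappa(G')+\kappa(G''). \tag{4}$$

We will prove $R(G)\ge\kappa(G)/4$. The starting point is the rectangle covering argument of Yannakakis [20]. As in the work of Chan et al. [6], we then associate a few coordinates with each inequality of the relaxation.

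A *pattern* $\alpha$ is a 0/1 assignment to a subset of $N$, called its domain. We write $|\alpha|$ for the size of the domain and $[\alpha]$ for the set of points of $\{0,1\}^N$ that extend $\alpha$. The next lemma is a variable-width form of the estimate behind the decision list compression of Lovett et al. [14]. Its proof uses their mild random restrictions.

**Lemma 4.4** *Let $0<\beta<1$, let $\alpha_1,\dots,\alpha_r$ be patterns, and let $U_i\subseteq[\alpha_i]\setminus\bigcup_{j<i}[\alpha_j]$. Then $\sum_i(\beta/2)^{|\alpha_i|}\mu(U_i)^\beta\le1$.*

*Proof* Let $\sigma$ be a random pattern that independently sets each coordinate to 0 or to 1 with probability $\beta/2$ each, and otherwise leaves it free. We claim that $\Pr([\sigma]\cap U\ne\emptyset)\ge\mu(U)^\beta$ for every set $U$. This is clear in dimension zero and for $U=\emptyset$. Otherwise, let $a\ge b$ be the densities of the two slices of $U$ along one coordinate. By induction, the probability is at least

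$$\Big(1-\frac\beta2\Big)a^\beta+\frac\beta2b^\beta\ \ge\ a^\beta\Big(1-\beta\,\frac{1-b/a}2\Big)\ \ge\ \Big(\frac{a+b}2\Big)^\beta,$$

where we used $(b/a)^\beta\ge b/a$ and Bernoulli's inequality.

Consider the event that $\sigma$ extends $\alpha_i$ and $[\sigma]$ meets $U_i$. By the claim, applied inside $[\alpha_i]$, its probability is at least $(\beta/2)^{|\alpha_i|}\mu(U_i)^\beta$. These events are disjoint, since $[\alpha_i]$ misses $U_j$ for $j>i$. □

An *obstruction* for $Y\subseteq\{0,1\}^N$ is an inclusion-minimal pattern $\alpha$ with $[\alpha]\cap Y=\emptyset$. Let $J_k(Y)$ be the union of the domains of all obstructions of size at most $k$.

**Lemma 4.5** *There is an absolute constant $C\ge1$ such that every $Z\subseteq\{0,1\}^N$ has a finite partition into possibly empty sets $Y_0,Y_1,\dots$ with*

$$\mu(Y_j)\le2^{-j}\qquad\text{and}\qquad\sum_{k\ge1}|J_k(Y_j)|^6C^{-k}\le2^{j/2}.$$

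*Proof* Put $\beta:=1/50$, $\gamma:=(\beta/2)^{1/(1-\beta)}$, and $\theta_j:=2^{-(j+1)/(1-\beta)}$. Let $Z_0:=Z$.

Suppose that $Z_j$ is given with $\mu(Z_j)\le2^{-j}$. Start with $Y=Z_j$. As long as some pattern satisfies $0<\mu(Y\cap[\alpha])\le\theta_j\gamma^{|\alpha|}$, remove $Y\cap[\alpha]$ from $Y$. Let $Y_j$ be the final set, and put $Z_{j+1}:=Z_j\setminus Y_j$. Lemma 4.4 applies to the removed sets $U_i$ and their patterns $\alpha_i$, so

$$\mu(Z_{j+1})=\sum_i\mu(U_i)\le\theta_j^{1-\beta}\sum_i(\beta/2)^{|\alpha_i|}\mu(U_i)^\beta\le2^{-j-1}.$$

In particular, $Z_j$ is eventually empty.

We bound $|J_k(Y_j)|$ by counting large Fourier coefficients, as in proofs of junta theorems [10]. Let $f$ be the indicator function of $Y_j$. Take an obstruction $\alpha$ whose domain $I$ has size at most $k$, and let $i\in I$. Obtain $\alpha'$ from $\alpha$ by flipping coordinate $i$. By minimality, $[\alpha']$ meets $Y_j$. Therefore

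$$\theta_j\gamma^k<\mu(Y_j\cap[\alpha'])-\mu(Y_j\cap[\alpha])=2^{1-|I|}\sum_{S:\ i\in S\subseteq I}\hat f(S)\chi_S(\alpha').$$

The right-hand side is an average. Hence $i$ lies in a set $S$ with $|S|\le k$ and $|\hat f(S)|>\theta_j\gamma^k$. Inequality (3) bounds the number of such sets and yields

$$|J_k(Y_j)|\le k(\beta\gamma^2)^{-k}\,\theta_j^{-2}\,2^{-2j/(1+\beta)}\le C_1^k\,2^{j/12}$$

for an absolute constant $C_1\ge1$, because $\frac2{1-\beta}-\frac2{1+\beta}<\frac1{12}$. Take $C:=2C_1^6$. □

**Lemma 4.6** *Every graph satisfies $R(G)\ge\kappa(G)/4$.*

*Proof* Take an extended relaxation of size $R(G)$. For every $x\in\{0,1\}^N$, fix a feasible point $z(x)$ that projects to the corresponding vertex of $\mathrm{BQP}(G)$. For each inequality $\rho$ of the system, let $Z_\rho$ be the set of all $x$ such that $\rho$ is strict at $z(x)$. Partition $Z_\rho$ into sets $Y_{\rho,j}$ by Lemma 4.5.

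Let $\mathcal J(x)$ consist of the pairs $(J_k(Y_{\rho,j}),k)$ with $x\in Y_{\rho,j}$ and $1\le k\le|N|$. Its average cost over all $x$ is at most $R(G)\sum_j2^{-j}2^{j/2}\le4R(G)$. It suffices to show that every $\mathcal J(x)$ catches every ring $P_1,P_2,P_3$.

Choose a cycle that consists of three connecting edges and one path, possibly a single vertex, in each $P_i$. At a binary point, each edge $uv$ has one label of weight 0 and one of weight 1. The label of weight 0 is $A$ exactly if $x_u\ne x_v$, which holds for an even number of edges of the cycle. Give the three connecting edges their label of weight 1 at $x$, and give all other edges their label of weight 0. The cycle is then A-odd and has weight 3 at $x$.

Let $\alpha_i$ be the pattern on $P_1\cup P_2\cup P_3$ that differs from $x$ exactly on $P_i$. The cycle has weight 1 at every point of $[\alpha_i]$. Its inequality (2) thus defines a face of the lifted polyhedron that contains $z(x')$ for all $x'\in[\alpha_1]\cup[\alpha_2]\cup[\alpha_3]$, but not $z(x)$. Some inequality $\rho$ of the system is tight on this face and strict at $z(x)$.

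The part $Y$ of $Z_\rho$ that contains $x$ misses each $[\alpha_i]$. So $\alpha_i$ contains an obstruction for $Y$, say with domain $I_i$. Since $x\in Y$, this obstruction disagrees with $x$, which means that $I_i$ meets $P_i$. For $k:=\max_i|I_i|$, the set $J_k(Y)$ contains $I_1\cup I_2\cup I_3$. Hence $(J_k(Y),k)$ catches the ring. □

## 5 Rings in expanders

We now show that a cheap family misses some ring of an expander. In sparse graphs, we have to build this ring adaptively in order to avoid the loss of a logarithmic factor.

Let $H$ be a simple $\Delta$-regular graph on a set $V$ of $t$ vertices. Let $M$ be as in Sect. 2 and put $\lambda:=\lambda(H)$. For a walk $W$ with $|W|\ge0$ steps, define $p(W):=1/(t\Delta^{|W|})$. This is the probability of $W$ under the random walk with a uniform starting vertex. Subwalks are always consecutive and keep their direction.

**Lemma 5.1** *Let $\lambda\le1/8$, and let $F$ be a finite set of walks with $\sum_{W\in F}8^{|W|}p(W)\le1/400$. Then there is a set of walks, called safe, such that*

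1. *no safe walk has a subwalk in $F$,*
2. *all but at most $t/100$ walks of length zero are safe, and*
3. *every safe walk has at least $\Delta/2$ safe extensions by one step.*

*Proof* Let $\psi(v)$ be the sum of $(8/\Delta)^{|W|}$ over all $W\in F$ that start at $v$. The set $U_0:=\{v\mid\psi(v)\ge1/2\}$ has at most $t/200$ elements. Start with $U=U_0$, and add vertices with more than $\Delta/4$ neighbors in $U$ one at a time, as long as possible.

If $U_0$ is empty, nothing is added. Otherwise, suppose that $U$ reaches size $2|U_0|$. At that moment it spans more than $|U|\Delta/8$ edges, so

$$|U|/4<\mathbf 1_U^TM\mathbf 1_U\le|U|\,(|U|/t+\lambda)\le|U|\,(1/100+1/8),$$

a contradiction. Thus the final set satisfies $|U|\le t/100$.

For a walk $\omega$, let $\varphi(\omega)$ be the sum of $(8/\Delta)^{|W|-a}$ over all $W\in F$ and $0\le a\le|W|$ such that $\omega$ ends with the first $a+1$ vertices of $W$. Call a walk safe if each of its initial segments $\omega$, including the walk itself, ends outside $U$ and has $\varphi(\omega)<1$. Property 1 holds because a complete occurrence of $W$ contributes 1. Property 2 holds because $\varphi=\psi$ on single vertices.

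Let $\omega$ be safe. The differences $\varphi(\omega v)-\psi(v)$, for the neighbors $v$ of its last vertex, are nonnegative and sum to at most $(\Delta/8)\varphi(\omega)<\Delta/8$. Hence at most $\Delta/4$ of them reach $1/2$. At most $\Delta/4$ neighbors lie in $U$. Every other neighbor gives a safe extension. □

From now on, $K$ is a sufficiently large constant that depends only on $C$. We assume that $g$ is a positive integer with

$$\lambda^g\le1/t\qquad\text{and}\qquad K^{2g}\le t/\Delta. \tag{5}$$

In particular, $\lambda\le1/K$. Every entry of $M^d$ is at most $1/t+\lambda^d$. For $d\ge2$, it is also at most $1/t+\lambda^{d-2}/\Delta$, since the columns of $M$ have squared Euclidean norm $1/\Delta$. Together with $M_{uv}\le1/\Delta$, this gives

$$(M^d)_{uv}\le\begin{cases}2/t&\text{if }d\ge g,\\ 2K^{-d}&\text{if }0\le d\le2g,\\ 2K^{2-d}/\Delta&\text{if }1\le d\le2g.\end{cases} \tag{6}$$

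**Definition 5.2** A *tour* is a closed walk in $H$ whose positions are indexed by $\mathbb Z_\ell$, where $\ell:=24g+6$. The positions are divided into three fixed consecutive *arcs* with $8g+2$ positions each. The three steps between the arcs are the *links*. Each arc is split at its middle step into two *legs* with $4g$ steps each. A leg belongs to the link that it touches and is directed away from it. Its positions have *depths* $0,\dots,4g$. Three positions are *spread* if their pairwise cyclic distances are at least $g$.

**Remark 5.3** Suppose that three positions, one in each arc, are not spread. Then two of them have distance less than $g$ and lie on the two legs of one link, at depths less than $g$. The third lies in the arc that does not touch this link.

**Lemma 5.4** *Assume (5). Let $\mathcal J$ be a finite family of pairs $(J,k)$ with $J\subseteq V$, and let $\mathcal S\subseteq V^3$ contain $J^3$ for each of these pairs. Suppose that*

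$$\sum_{(J,k)\in\mathcal J}|J|^4C^{-k}\le\frac{t^2\Delta}{K^2}\qquad\text{and}\qquad|\mathcal S|\le\frac{t^3}{K^g}.$$

*Then there is a tour such that*

*(i) its three arcs are vertex-disjoint,*

*(ii) no three spread positions carry a triple from $\mathcal S$, and*

*(iii) there is no $(J,k)\in\mathcal J$ for which $J$ occupies at least $k$ positions, including one in each arc.*

*Proof* **Step 1: Forbidden pairs.** Let $W,W'$ be walks of lengths $1\le d\le2g$ and $0\le d'\le2g$. Call $(W,W')$ *forbidden* if there is $(J,k)\in\mathcal J$ such that $k\le4(d+d')$ and $J$ contains the ends of both walks. By (6), the sum of $p(W)p(W')$ over the forbidden pairs with given lengths is at most

$$\sum_{(J,k)\in\mathcal J:\ k\le4(d+d')}\frac{2|J|^2K^{2-d}}{t\Delta}\cdot\frac{2|J|^2K^{-d'}}t\ \le\ 4\,(C^4/K)^{d+d'}.$$

Since $d\ge1$ and $K$ is large, it follows that

$$\sum_{(W,W')\text{ forbidden}}16^{|W|}\,8^{|W'|}\,p(W)p(W')\le10^{-5}. \tag{7}$$

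Call a tour *clean* if there is no forbidden pair in which $W$ is a subwalk of the tour through a link and $W'$ is a subwalk of a leg of another link.

We claim that a clean tour with property (ii) has property (iii). Suppose that $(J,k)$ violates (iii), and let $I$ be the set of positions occupied by $J$. By (ii), no three positions of $I$ are spread. Remark 5.3 gives $a,a'\in I$ at distance less than $g$ on the two sides of a link, and $b\in I$ in the arc that does not touch this link. As $a$ and $b$ have distance at least $g$, every position of $I$ has distance less than $g$ from $a$ or from $b$.

The positions of $I$ near $a$ span a subwalk $W$ through the link, of length $1\le d\le2g$. Those near $b$ lie in at most two legs, which belong to other links. One of these legs contains at least half of them, and there they span a subwalk $W'$ of length $d'\le2g$. Then

$$k\le|I|\le(d+1)+2(d'+1)\le4(d+d').$$

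So $(W,W')$ is forbidden, which proves the claim.

**Step 2: Independent trees.** What a leg has to avoid depends on the walks chosen at the other links. We remove this circular dependence by first sampling a tree of candidates at each link.

For $i=1,2,3$, let $\Gamma_i$ consist of a directed central edge with a complete 8-ary tree of depth $2g$ rooted at each end. Map the $\Gamma_i$ to $H$ independently, as follows. The central edge goes to a uniformly random directed edge. Each child goes to an independent uniformly random neighbor of the image of its parent. The image of any fixed path is then distributed according to $p$. A *central path* is a path that traverses the central edge in its direction. There are at most $d\,8^{d-1}\le16^d$ central paths of length $d$.

Let $F_i$ be the set of all $W'$ such that $(W,W')$ is forbidden for the image $W$ of a central path of some $\Gamma_j$ with $j\ne i$. This set is independent of the map on $\Gamma_i$. By (7), the expectation of $\sum_{W'\in F_i}8^{|W'|}p(W')$ is at most $2\cdot10^{-5}$. So $F_i$ satisfies the hypothesis of Lemma 5.1 except with probability at most $1/100$. In that case, we call the walks given by the lemma *$i$-safe*.

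Condition on such an $F_i$. Each of the two roots in $\Gamma_i$ is $i$-safe except with probability at most $1/100$. An $i$-safe path from a root extends to an $i$-safe path to a leaf except with probability at most $1/100$. This follows by induction on the remaining depth, because the eight children fail independently and

$$\big(1-\tfrac12\cdot\tfrac{99}{100}\big)^8<\tfrac1{100}.$$

Furthermore, by (6), the probability that some central path of $\Gamma_i$ of length less than $g$ has both ends mapped to the same vertex is at most $\sum_{d\ge1}16^d\cdot2K^{-d}\le1/100$.

These failure probabilities add up to at most $18/100$. With probability at least $1/2$, therefore, both trees of every $\Gamma_i$ contain an $i$-safe path from the root to a leaf, and no such coincidence occurs. We call this event *success*.

**Step 3: Closing the arcs.** A *start* is a choice of the three links and the first $2g$ steps of all six legs. There are $t^3\Delta^{12g+3}$ starts. Call a start *good* if

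- positions at distance less than $g$ on different sides of a link carry different vertices, and
- it extends to at least $(\Delta/2)^{12g}(\Delta/(2t))^3$ clean tours.

We show that, on success, the six safe paths form a good start. The first condition is clear. Continue the six legs independently for $2g$ further steps, where a leg of link $i$ always chooses uniformly among its $i$-safe extensions. Each joint outcome has probability at most $(2/\Delta)^{12g}$.

Let $\pi_a$ be the distribution of the end of one leg after $a$ further steps. Entrywise, $\pi_{a+1}\le2M\pi_a$. Hence $\|\pi_{a+1}\|_2\le2t^{-1/2}+2\lambda\|\pi_a\|_2$, and (5) gives

$$\|\pi_{2g}\|_2\le\frac{2t^{-1/2}}{1-2\lambda}+(2\lambda)^{2g}\le4t^{-1/2}.$$

If $\pi,\pi'$ are the final distributions for the two legs of an arc, their ends are adjacent with probability

$$\Delta\,\pi^TM\pi'\ge\Delta\Big(\frac1t-\frac{16\lambda}t\Big)\ge\frac\Delta{2t}.$$

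The three arcs close independently, so we obtain the required number of tours. They are all clean. Indeed, a subwalk of length at most $2g$ through link $j$ is the image of a central path of $\Gamma_j$, and the legs of each link $i\ne j$ avoid $F_i$.

Each of the $8^{12g}$ choices of six leaves gives a uniformly random start. Since success has probability at least $1/2$, a fraction of at least $\frac128^{-12g}$ of all starts is good. The number of clean tours with a good start is therefore at least

$$\tfrac12\,8^{-12g}\cdot t^3\Delta^{12g+3}\cdot\Big(\frac\Delta2\Big)^{12g}\Big(\frac\Delta{2t}\Big)^3=2^{-48g-4}\Delta^\ell. \tag{8}$$

**Step 4: Distant positions.** By (6), at most $\ell^3|\mathcal S|(2/t)^3\Delta^\ell$ tours violate (ii). At most $\ell^2t(2/t)^2\Delta^\ell$ tours repeat a vertex at two positions of distance at least $g$. The sum is at most $12\ell^3K^{-g}\Delta^\ell$. For large $K$, this is smaller than (8) for all $g\ge1$. Any remaining clean tour with a good start satisfies (i) and (ii), and by Step 1 also (iii). □

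To obtain the factor $L$, we arrange copies of $H$ along a tree. Let $T$ be the complete ternary tree of height $D\ge0$, in which the leaves have height 0. The graph $H_D$ has vertex set $V\times V(T)$. Two vertices $(u,y)$ and $(v,y')$ are adjacent if $uv$ is an edge of $H$ and $y,y'$ are equal or adjacent in $T$. Thus $H_0=H$. The bags $V\times\{y,\text{parent of }y\}$ show that $H_D$ has treewidth less than $2t$. It has at most $\frac323^Dt$ vertices and at most $\frac32\Delta$ times as many edges as vertices.

**Lemma 5.5** *Assume (5) and let $0\le D\le2g$. Then $\kappa(H_D)\ge(D+1)\,3^{D-1}\,t^2\Delta/K^2$.*

*Proof* Suppose that a family of smaller cost catches all rings. Let $\mathcal J$ consist of its pairs with $k\le\ell$. These still catch all rings with at most $\ell$ vertices. Write $\bar J$ for the projection of $J$ to $V$, and let $\mathcal S$ be the union of the sets $\bar J^3$ over $\mathcal J$. For large $K$, the assumed cost bound and (5) give

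$$|\mathcal S|\le C^\ell(2g+1)9^g\,t^2\Delta\le K^gt^2\Delta\le t^3/K^g.$$

Fix a node $z$ of height $s$. If $s\ge1$, choose leaves $y_1,y_2,y_3$, one in the subtree of each child of $z$. If $s=0$, put $y_1=y_2=y_3=z$. Call $(J,k)\in\mathcal J$ *relevant* if $J$ contains vertices $(u,y)$ and $(v,y')$ such that $y\in\{y_1,y_2,y_3\}$ and $z$ is the lowest common ancestor of $y$ and $y'$. We claim that

$$\sum_{(J,k)\text{ relevant}}|J|^4C^{-k}>t^2\Delta/K^2. \tag{9}$$

Otherwise, apply Lemma 5.4 to $\mathcal S$ and the projections of the relevant pairs. Lift the resulting tour to $H_D$ by placing a position of depth $a$ on a leg of link $i$ over the ancestor of $y_i$ of height $\min\{s,\max\{0,a-2g\}\}$. All legs end over $z$, so the lift is a closed walk. By (i), its arcs form a ring, which is caught by some $(J,k)\in\mathcal J$.

Choose one position in each arc whose lift lies in $J$. By (ii), these positions are not spread. By Remark 5.3, one of them lies over some $y_i$, and another lies over the path from $y_j$ to $z$ for some $j\ne i$. So $(J,k)$ is relevant, and $(\bar J,k)$ violates (iii). This proves (9).

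Let $q_z(J)$ be the number of ordered pairs of elements of $J$ whose tree nodes have lowest common ancestor $z$. Choose the leaves $y_i$ uniformly at random. A given leaf is chosen with probability at most $3^{1-s}$, so $(J,k)$ is relevant with probability at most $3^{1-s}q_z(J)$. Averaging (9) yields

$$\sum_{(J,k)\in\mathcal J}q_z(J)\,|J|^4C^{-k}\ge3^{s-1}\,t^2\Delta/K^2.$$

Now sum over all nodes $z$. We have $\sum_zq_z(J)=|J|^2$, and there are $3^{D-s}$ nodes of height $s$. Hence $\mathcal J$ costs at least $(D+1)3^{D-1}t^2\Delta/K^2$, a contradiction. □

It remains to choose the parameters. Fix an integer $\Delta_0\ge\max\{K^{32},c_0^4\}$ so large that Theorem 2.2 applies for all $t\ge\Delta_0$. Suppose that

$$\Delta_0\le\Delta\le t/\Delta_0\qquad\text{and}\qquad\lambda\le\Delta^{-1/4}. \tag{10}$$

Then $a:=\log_K\Delta$ and $b:=\log_K(t/\Delta)$ are at least 32. The integer $g:=\lfloor b/2\rfloor$ satisfies (5), because $\lambda^g\le K^{-ab/16}\le K^{-a-b}=1/t$.

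*Proof of Theorem 4.1* Every graph with $n$ vertices has $R(G)\ge n$. Indeed, the projection of an extended relaxation is bounded and has dimension at least $n$, while a polyhedron with $R$ inequalities has dimension at most $R$ modulo its lineality space. This settles the case of bounded $\tau$, in which $m\tau L=O(n)$.

We may thus assume that $t:=2\lfloor\tau/(6\Delta_0)\rfloor$ is at least $\Delta_0^2$. Put

$$\Delta:=\min\{\Delta_0\lfloor m/n\rfloor,\ \lfloor t/\Delta_0\rfloor\}.$$

Then $t=\Theta(\tau)$ and, since $1\le m/n\le\tau$, also $\Delta=\Theta(m/n)$. Theorem 2.2 provides a graph $H$ that satisfies (10). With $g$ as above, put

$$D:=\min\{2g,\ \lfloor\log_3(n/\tau)\rfloor\},\qquad r:=\lfloor n/(3^D\tau)\rfloor.$$

As $g=\Theta(\log(2+n\tau/m))$, we have $D+1=\Theta(L)$. Moreover, $r3^D\ge n/(2\tau)$.

Let $G$ be the disjoint union of $r$ copies of $H_D$. It has at most $n/(2\Delta_0)$ vertices, at most $3\Delta n/(4\Delta_0)\le m$ edges, and treewidth less than $2t\le\tau$. Lemma 4.6, inequality (4), and Lemma 5.5 give

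$$R(G)\ge\frac{r(D+1)3^{D-1}t^2\Delta}{4K^2}=\Omega(m\tau L).\qquad\square$$

*Proof of Theorem 4.2* The upper bound follows from Remark 3.5. If $\Delta\le n/\Delta_0$, then $H:=G$ satisfies (10). Lemma 4.6 and Lemma 5.5 with $D=0$ give $R(G)=\Omega(n^2\Delta)=\Omega(nm)$.

Now let $\Delta>n/\Delta_0$. We may assume that $n$ is large. Since $\operatorname{tr}M^2=n/\Delta<\Delta_0$, we have $\operatorname{tr}M^3\ge1-\lambda\Delta_0\ge1/2$. So $G$ has at least $\Delta^3/12=\Omega(n^3)$ triangles. Each triangle is a ring of three singletons, and a pair $(J,k)$ catches it only if $k\le3$ and $J$ contains it. A set $J$ contains at most $|J|^3$ triangles. Hence $\kappa(G)=\Omega(n^3)$, and Lemma 4.6 applies again. The statement on random graphs follows from Theorem 2.2. □

## 6 Conclusion

For $\tau\le n\le m\le n\tau$, enforcing the A-odd cycle inequalities by a linear program takes $\Theta(m\tau L)$ inequalities in the worst case. A subsystem of the triangle inequalities attains this size, and neither other additional variables nor stronger valid cuts can reduce its order. The $O(nm)$ formulation of [8] can therefore be improved whenever the treewidth is sublinear, whereas its order is optimal on the expanders of Theorem 4.2. The constants in our lower bounds are very small, and we make no claim about running times on benchmark instances.
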